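\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in,footskip=0.25in]{geometry}
\begin{document}

\noindent\textbf{\Large A short proof of FDR control by the adaptive Benjamini-Hochberg procedure with a modified null proportion estimator for discrete tests}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
A short proof is given that the adaptive Benjamini-Hochberg procedure controls the false discovery rate (FDR) with the null proportion estimator of Biswas and Chattopadhyay (2020). It rests on one pointwise inequality and needs no plug-in theorem and no inverse moment of the estimator. Like the original proof, it concerns the untruncated estimator. With the truncation at one that the original algorithm also prescribes, the statement is shown to be false, and a corrected bound is proved.\\

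\noindent\textbf{Keywords}: False discovery rate, Discrete $p$-values, Storey's estimator.\\

\noindent\textbf{MSC 2010:} 62F03, 62J15.

\section{Introduction}
Count data from sequencing experiments lead to thousands of simultaneous discrete tests. For independent tests, the procedure of Benjamini and Hochberg (1995) (henceforth BH) at level $\alpha$ has FDR at most $\pi_0\alpha$, where $\pi_0$ is the proportion of true null hypotheses. Its adaptive version (henceforth ABH) recovers power by dividing $\alpha$ by an estimate of $\pi_0$ (Storey et al. 2004, Benjamini et al. 2006). Chen et al. (2018) designed such an estimate for discrete tests. Biswas (2020) found an error in their proof of FDR control, and the repair by Chen and Doerge (2020) restricts the tuning parameters. Biswas and Chattopadhyay (2020) then proposed an estimator $\hat\pi_0^H$ free of that restriction. Their Theorem 1 asserts that ABH with $\hat\pi_0^H$ controls the FDR.

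Their proof, like the later general results that yield the theorem, has two stages. The FDR is first bounded by inverse moments of leave-one-out estimators, and these moments are then estimated. We bypass the moments. At every sample point, the conditional contribution of each true null hypothesis to the FDR is at most $\alpha/W$, where $W$ is one and the same sum of weights of the observed $p$-values. Multiplying by the weights and adding finishes the proof.

Section 2 fixes notation and reviews the available proofs. Section 3 recalls the estimator. Section 4 contains the proof and, separately, the analysis of truncation. Section 5 compares the argument with earlier ones.

\section{Background}
Let $p_i$ be the $p$-value for the null hypothesis $H_i$, $i\in\mathcal I=\{1,\dots,m\}$, with support $S_i$. The true null hypotheses are indexed by $\mathcal T$, and $m_0=|\mathcal T|$. For $i\in\mathcal T$ the distribution function $F_i$ of $p_i$ is super-uniform, that is, $F_i(t)\le t$ on $[0,1]$. We treat $\mathcal T$ and the supports as fixed. If they are random, as in the Bernoulli model for the hypotheses or for tests conditional on total counts, the assumptions are understood conditionally, and an upper bound on the FDR survives averaging. The indicator function is written $I$.

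The estimator of Storey (2002) is $\hat\pi_0(\tau)=\sum_i I(p_i>\tau)/\{m(1-\tau)\}$, and Storey et al. (2004) add one to its numerator. For an estimator $\hat\pi_0$ that is non-decreasing in each $p$-value, let $\hat\pi_{0k}$ be its value when $p_k$ is replaced by $0$. Under independence, the usual first stage is
\begin{equation}\label{eq:old}
\mathrm{FDR}\le\frac{\alpha}{m}\sum_{k\in\mathcal T}E\left[\frac1{\hat\pi_{0k}}\right];
\end{equation}
see Benjamini et al. (2006) and Theorem 11 of Blanchard and Roquain (2009).

The second stage has been carried out in several ways. Biswas and Chattopadhyay (2020) bound each expectation in (\ref{eq:old}) through the AM-HM inequality, a coupling with uniform variables and a lemma on binomial inverse moments. Meah and D\"ohler (2026) treat a class of additive estimators by convex ordering. Zhao and Zhou (2024) and Ignatiadis et al. (2026) observe that the sum is easier to bound than its terms. The latter authors prove an FDR theorem for BH weighted by compound e-values (their Theorem 3.4) and check that the reciprocals of leave-one-out additive estimators are such e-values (their Proposition 4.12). Since $\hat\pi_0^H$ is non-decreasing and dominates an estimator of that additive class, this gives the simplest earlier route to the theorem that we know. None of these results is used below.

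\section{Method of estimation}
The estimator of Biswas and Chattopadhyay (2020) is computed as follows.

\subsection*{Algorithm 1}
\begin{itemize}
\item Fix $\tau_1\le\dots\le\tau_n<1$ with $\tau_1\ge\max_i\inf S_i$, and let $\mathcal J=\{1,\dots,n\}$.
\item Put $\lambda_{ij}=\inf\{\lambda\in S_i:\lambda\ge\tau_j\}$ and $\eta_j=\max_i\lambda_{ij}$.
\item Compute
\begin{equation}\label{eq:est}
\beta(\tau_j)=\frac1{m(1-\eta_j)}\left[1+\sum_{i\in\mathcal I}\frac{1-\tau_j}{1-\lambda_{ij}}\,I(p_i>\lambda_{ij})\right],
\qquad
\hat\pi_0^H=\frac1n\sum_{j\in\mathcal J}\beta(\tau_j).
\end{equation}
\end{itemize}
The formula presupposes $\eta_j<1$, and so do we; see Section 5 for $\eta_j=1$. The only property of the constants that we use is $0\le\tau_j\le\lambda_{ij}\le\eta_j<1$.

The original algorithm has one more instruction, which is to truncate each $\beta(\tau_j)$ at $1$. We denote the outcome by
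\[
\tilde\pi_0^H=\frac1n\sum_{j\in\mathcal J}\min\{1,\beta(\tau_j)\}.
\]
The original proof is written for (\ref{eq:est}) without truncation; see equations (4.10) and (4.11) there. Section 4.1 shows that the theorem has to be read in this way, because it fails for $\tilde\pi_0^H$.

\section{FDR control by adaptive BH algorithm}
Write $M=m\hat\pi_0^H$ and let $p_{(1)}\le\dots\le p_{(m)}$ be the ordered $p$-values. ABH rejects the hypotheses with the $R$ smallest $p$-values, where
\[
R=\max\{r\in\mathcal I: Mp_{(r)}\le\alpha r\},\qquad\max\emptyset=0.
\]
Its FDR is $\sum_{k\in\mathcal T}E[I(H_k\text{ is rejected})/\max(R,1)]$. Two facts can be read off from the definition.
\begin{itemize}
\item[(a)] Raising a $p$-value cannot increase $R$, since it lowers neither $M$ nor any $p_{(r)}$.
\item[(b)] If $H_k$ is rejected, then $Mp_k\le\alpha R$, since $p_k\le p_{(R)}$.
\end{itemize}

\noindent\textbf{Theorem 1}: Let the $p$-values be independent, and super-uniform under the true null hypotheses. For every $\alpha\in(0,1)$, ABH with $\hat\pi_0^H$ has FDR at most $\alpha$.\\

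\noindent\textbf{Proof of Theorem 1}: Define
\[
g(x)=\frac1n\sum_{j\in\mathcal J}\frac{I(x>\eta_j)}{1-\eta_j},\qquad W=\sum_{i\in\mathcal I}g(p_i).
\]
Fix $k\in\mathcal T$ and the observed $p$-values. Let $M(x)$ and $R(x)$ be the values of $M$ and $R$ when $p_k$ is replaced by $x\in[0,1]$; the number $W$ keeps its observed value. As $\tau_j\le\lambda_{ij}\le\eta_j$, the $i$-th summand in (\ref{eq:est}) is at least $I(p_i>\eta_j)$. Hence, for every $x$,
\begin{equation}\label{eq:dom}
M(x)\ge g(1)+\sum_{i\ne k}g(p_i)\ge W.
\end{equation}

Let $A$ be the set of $x$ at which $H_k$ is rejected, and let $f_k=\int_A dF_k(x)/R(x)$. This is the contribution of $H_k$ to the FDR given the other $p$-values, and it is a function of those alone. For $t\in A$, using (a), then (\ref{eq:dom}) and super-uniformity, and then (b),
\begin{equation}\label{eq:key}
W\int_{A\cap[0,t]}\frac{dF_k(x)}{R(x)}\le\frac{W F_k(t)}{R(t)}\le\frac{M(t)\,t}{R(t)}\le\alpha.
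\end{equation}
Take $t=\max A$, or let $t\uparrow\sup A$ if there is no maximum. This gives $Wf_k\le\alpha$ at every sample point.

Finally, $g(p_k)$ is independent of $f_k$, and $E[g(p_k)]\ge1$ by super-uniformity. Therefore
\begin{equation}\label{eq:sum}
\mathrm{FDR}=\sum_{k\in\mathcal T}E[f_k]\le E\left[\sum_{k\in\mathcal T}g(p_k)f_k\right]\le E\left[W\max_{k\in\mathcal T}f_k\right]\le\alpha.\qquad\square
\end{equation}

The original statement also assumes that BH controls the FDR at level $\alpha$. That assumption was not needed.

\subsection{Effect of truncation}
This subsection plays no part in the proof of Theorem 1. For uniform $p$-values BH spends its whole level when all null hypotheses are true (Simes 1986), and an estimator that never exceeds $1$ can only add rejections. Discreteness does not always leave room for them.\\

\noindent\textbf{Proposition 1}: There are two independent Fisher's exact tests for which, at $\alpha=1/10$, BH controls the FDR but ABH with $\tilde\pi_0^H$ has FDR $3/28>\alpha$.\\

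\noindent\textbf{Proof of Proposition 1}: Let both null hypotheses be true, and let each test have group sizes $4$ and $5$ and total count $3$. The count in the first group equals $0,1,2,3$ with probabilities $10/84$, $40/84$, $30/84$, $4/84$. So the usual two-sided $p$-value takes the values
\[
\tfrac1{21},\ \tfrac16,\ \tfrac{11}{21},\ 1
\qquad\text{with probabilities}\qquad
\tfrac4{84},\ \tfrac{10}{84},\ \tfrac{30}{84},\ \tfrac{40}{84}.
\]
Take $n=1$ and $\tau_1=1/6$, so that $\lambda_{11}=\lambda_{21}=\eta_1=1/6$. Then $\tilde\pi_0^H=3/5$ if neither $p$-value exceeds $1/6$, and $\tilde\pi_0^H=1$ otherwise.

Here the FDR is the probability of making a rejection. BH makes one exactly when some $p$-value is $1/21$, which has probability $1-(20/21)^2=41/441<1/10$. ABH does so in the same cases and in exactly one more, namely $p_1=p_2=1/6$, where $\tilde\pi_0^Hp_{(2)}=1/10$. Its FDR is $41/441+(10/84)^2=3/28$. \hfill$\square$\\

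The failure persists in the Bernoulli model with $\pi_0\ge0.97$, where the FDR is at least $3\pi_0^2/28>1/10$. For large $m$ and fixed $\eta_j$, however, the excess is small.\\

\noindent\textbf{Proposition 2}: Under the assumptions of Theorem 1, ABH with $\tilde\pi_0^H$ satisfies
\[
\mathrm{FDR}\le\alpha(1+\delta),\qquad
\delta=\frac1{2n}\sum_{j\in\mathcal J}\sqrt{\frac{\eta_j}{m(1-\eta_j)}}.
\]
In particular, running it at level $\alpha/(1+\delta)$ controls the FDR at $\alpha$.\\

\noindent\textbf{Proof of Proposition 2}: Define $M$, $R$ and $f_k$ with $\tilde\pi_0^H$ in place of $\hat\pi_0^H$. Facts (a) and (b) still hold. Let $D_{kj}>0$ be the value of $m\min\{1,\beta(\tau_j)\}$ when $p_k$ is replaced by $0$. Then $M(x)\ge n^{-1}\sum_jD_{kj}$ for all $x$, so (\ref{eq:key}) holds with this average in place of $W$. By the AM-HM inequality,
\begin{equation}\label{eq:trunc}
f_k\le\frac\alpha n\sum_{j\in\mathcal J}\frac1{D_{kj}}.
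\end{equation}

Fix $j$. For $k\in\mathcal T$ put $\theta_k=P(p_k>\eta_j)\ge1-\eta_j$ and $e_k=I(p_k>\eta_j)/\theta_k$, and let $Z=\sum_{k\in\mathcal T}e_k$. As in (\ref{eq:dom}),
\[
D_{kj}\ge\min\left\{m,\ \frac{1+\sum_{i\neq k}I(p_i>\eta_j)}{1-\eta_j}\right\}\ge\min\{m,Z\}.
\]
Since $e_k$ has mean one and is independent of $D_{kj}$,
\[
\sum_{k\in\mathcal T}E\left[\frac1{D_{kj}}\right]
=E\left[\sum_{k\in\mathcal T}\frac{e_k}{D_{kj}}\right]
\le E\left[\max\left\{1,\frac Zm\right\}\right]
\le1+\frac{E[(Z-m_0)^+]}{m}.
\]
Now $E[Z]=m_0$, so $E[(Z-m_0)^+]=\frac12E|Z-m_0|\le\frac12\sqrt{\mathrm{Var}(Z)}$. Moreover
\[
\mathrm{Var}(Z)=\sum_{k\in\mathcal T}\frac{1-\theta_k}{\theta_k}\le\frac{m\eta_j}{1-\eta_j}.
\]
Taking expectations in (\ref{eq:trunc}) and summing over $k\in\mathcal T$ gives the claim. \hfill$\square$\\

For instance, $\delta\le0.005$ when $m=10^4$ and all $\eta_j\le1/2$.

\section{Remarks}
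The proof of Theorem 1 consists of the three lines (\ref{eq:dom}), (\ref{eq:key}) and (\ref{eq:sum}), and its ingredients have precedents. The passage from $\lambda_{ij}$ to $\eta_j$ is in Biswas and Chattopadhyay (2020). Evaluating at the largest rejected value is the idea behind Lemma 3.2(i) of Blanchard and Roquain (2008). Inserting an independent weight of mean at least one and summing over the true null hypotheses is a known device, which we associate with the approach of Zhao and Zhou (2024) and Ignatiadis et al. (2026).

What we add is the pointwise bound $Wf_k\le\alpha$, which joins these ingredients directly. Here $W/m$ is the average of the unmodified Storey estimators $\hat\pi_0(\eta_j)$. It does not depend on $k$, and the added one in (\ref{eq:est}) keeps $M$ above $W$ however a single $p$-value is moved. Compared with the original proof, this removes the plug-in theorem, the AM-HM step, the coupling and the binomial lemma. Compared with the compound e-value route, the saving is smaller and lies in the structure: there is no weighted procedure, no separate FDR theorem and no inverse moment condition to verify. With $g\equiv1$ and $M=W=m$, lines (\ref{eq:key}) and (\ref{eq:sum}) prove FDR control for BH itself. Adaptivity thus costs only line (\ref{eq:dom}) and the factor $g(p_k)$.

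The proof of Theorem 1 uses no discreteness, and of independence it uses only that each true null $p$-value is independent of the vector of all the others. It also covers the degenerate case $\eta_j=1$ if $\beta(\tau_j)$ is then set to $1$. One replaces the $j$-th summand of $g$ by the constant $1$, and both $M(x)\ge W$ and $E[g(p_k)]\ge1$ remain true.

\section*{References}
\begin{small}
\setlength{\parindent}{0pt}\setlength{\parskip}{6pt}
Benjamini, Y., and Hochberg, Y. (1995), ``Controlling the false discovery rate: a practical and powerful approach to multiple testing,'' \textit{Journal of the Royal Statistical Society: Series B}, 57(1), 289--300.

Benjamini, Y., Krieger, A. M., and Yekutieli, D. (2006), ``Adaptive linear step-up procedures that control the false discovery rate,'' \textit{Biometrika}, 93(3), 491--507.

Biswas, A. (2020), ``Regarding Paper `Multiple testing with discrete data: Proportion of true null hypotheses and two adaptive FDR procedures' by Xiongzhi Chen, Rebecca W. Doerge, and Joseph F. Heyse,'' \textit{Biometrical Journal}.

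Biswas, A., and Chattopadhyay, G. (2020), ``Modified estimator for the proportion of true null hypotheses under discrete setup with proven FDR control by the adaptive Benjamini-Hochberg procedure,'' arXiv:2009.03803.

Blanchard, G., and Roquain, E. (2008), ``Two simple sufficient conditions for FDR control,'' \textit{Electronic Journal of Statistics}, 2, 963--992.

Blanchard, G., and Roquain, E. (2009), ``Adaptive false discovery rate control under independence and dependence,'' \textit{Journal of Machine Learning Research}, 10, 2837--2871.

Chen, X., and Doerge, R. W. (2020), ``Comments on Dr. Aniket Biswas' Letter to the Editor,'' \textit{Biometrical Journal}.

Chen, X., Doerge, R. W., and Heyse, J. F. (2018), ``Multiple testing with discrete data: Proportion of true null hypotheses and two adaptive FDR procedures,'' \textit{Biometrical Journal}, 60(4), 761--779.

Ignatiadis, N., Wang, R., and Ramdas, A. (2026), ``Tiny but uniform improvements of adaptive BH procedures via compound e-values,'' arXiv:2603.21424.

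Meah, I., and D\"ohler, S. (2026), ``Improved null proportion estimators for multiple discrete tests with plug-in FDR control,'' arXiv:2307.13557 (first version 2023).

Simes, R. J. (1986), ``An improved Bonferroni procedure for multiple tests of significance,'' \textit{Biometrika}, 73(3), 751--754.

Storey, J. D. (2002), ``A direct approach to false discovery rates,'' \textit{Journal of the Royal Statistical Society: Series B}, 64(3), 479--498.

Storey, J. D., Taylor, J. E., and Siegmund, D. (2004), ``Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach,'' \textit{Journal of the Royal Statistical Society: Series B}, 66(1), 187--205.

Zhao, H., and Zhou, H. (2024), ``$\tau$-censored weighted Benjamini-Hochberg procedures under independence,'' \textit{Biometrika}, 111(2), 479--496.

\end{small}
\end{document}
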